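# HELLY NUMBERS FOR THE EXISTENCE OF MINIMA AND SADDLE-POINTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Helly's theorem tests a finite collection of convex sets in $R^n$ for a common point by examining $n+1$ sets at a time. We show that the existence of a minimum, and of a saddle-point, can be tested in a similar way, with no compactness assumption.

Take any collection of lower semi-continuous convex functions on $R^n$, $n\ge2$. If every non-negative linear combination of at most $2n-1$ of them attains a finite minimum, then every finite non-negative combination does. The number $2n-1$ cannot be lowered. A theorem of the same form holds for saddle-points of convex-concave functions on a product of convex sets in $R^n\times R^m$, $n\ge m\ge1$, when the functions are closed in each argument. There the best number lies between
$$nm+2n+m-1\qquad\text{and}\qquad nm+3n+2m+2 .$$
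It therefore grows like the *product* of the dimensions. We obtain its leading term, but not its exact value.

The question is prompted by Rockafellar's paper [11]. His existence theorem combines a consistency condition on $n+1$ functions at a time with "asymptotic regularity", a condition on directions of recession. From it he derives a multiplier theorem with $n+1$ terms and a saddle-point theorem. Regularity is not necessary for existence, however, and one may ask what becomes of the number $n+1$ when existence itself is the only hypothesis. The difference is large. For finite convex-concave functions on $R^n\times R^m$, $n\ge m\ge1$, we show in §6 that regularity is decided by combinations of exactly $n+1$ terms. In §7 we show that for zeros of maximal monotone operators on $R^n$ the best number has order $n^2$.

The earlier reductions by Helly's theorem that are closest to ours concern an optimal value, as in Bohnenblust, Karlin and Shapley [4] and Levin [9], or the optimality or efficiency of a given point, as in Ward [13], Ehrgott and Nickel [6] and Basu et al. [3]. (See [2] for a survey.) Here it is the *absence* of a solution that must be inherited by a short combination, so there is no point at which to take subgradients. We have not found this question in the literature.

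The proof for saddle-points uses two known devices. One is the facial reduction of Borwein and Wolkowicz [5]. The other is the removal of directions of recession, as in [11; Lemma 6] and Abrams [1]. Liu and Pataki [10] use a pair of certificates of these kinds for weak infeasibility in conic programming. Used independently, each device would require about $nm$ terms. We stop the first at a suitable stage and apply the second only in the remaining dimensions, so that together they require about $nm$.

**2. Existence theorems.** A *combination* of a collection $\{f_i\mid i\in I\}$ is a function
$$f_\lambda=\sum\lambda_if_i,$$
where $\lambda_i\ge0$ and only finitely many $\lambda_i$ are positive. Terms with $\lambda_i=0$ are omitted, and the empty sum is zero. The indices with $\lambda_i>0$ form the *support* of $\lambda$, and their number is the *length* of $\lambda$ or of $f_\lambda$. A function with values in $(-\infty,+\infty]$ *has a minimum* if its infimum is finite and attained.

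THEOREM 1. *Let $\{f_i\}$ be a collection of lower semi-continuous convex functions from $R^n$ to $(-\infty,+\infty]$, where $n\ge2$. If every combination of length at most $2n-1$ has a minimum, then every combination has a minimum. This is false with $2n-2$ in place of $2n-1$, even for finite-valued functions.*

EXAMPLE 1. A combination of indicator functions of closed convex sets has a minimum exactly when the sets in its support meet. For these functions Helly's number $n+1$ suffices. Theorem 1 shows that general convex functions need more as soon as $n\ge3$.

Now let $C\subseteq R^n$ and $D\subseteq R^m$ be non-empty convex sets. Let $L$ be real-valued on $C\times D$, convex in $x$ and concave in $y$. Following [11; §5], we call $L$ *completely closed* if all the sets
$$\{x\in C\mid L(x,y)\le\mu\},\qquad\{y\in D\mid L(x,y)\ge\mu\}$$
are closed in $R^n$ and $R^m$, respectively. This holds, for example, when $C$ and $D$ are closed and $L$ is continuous. It is preserved under combinations. A *saddle-point* is a pair $(\bar x,\bar y)\in C\times D$ with
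$$L(\bar x,y)\le L(\bar x,\bar y)\le L(x,\bar y)\quad\text{for all }x\in C,\ y\in D .$$

DEFINITION 1. The number $h(n,m)$ is the least $h$ with the following property: for all such $C$ and $D$ and every collection of completely closed convex-concave functions on $C\times D$, if all combinations of length at most $h$ have saddle-points, then all combinations have saddle-points.

EXAMPLE 2. No finite number would work if only unweighted sums were tested. On $R\times R$, take $k$ copies of $xy+x$ and one copy of $-kxy+x$. Every non-empty proper subsum has a non-zero coefficient of $xy$, and so has a saddle-point. The whole sum is $(k+1)x$, which has none.

THEOREM 2. *For $n\ge m\ge1$,*
$$nm+2n+m-1\ \le\ h(n,m)\ \le\ nm+3n+2m+2. \tag{2.1}$$
*The lower bound holds even for finite functions on $R^n\times R^m$ all of whose combinations have finite and equal "inf sup" and "sup inf".*

The case $n<m$ follows by exchanging the variables and changing signs. The upper bounds in the two theorems are proved in §3 and §4. A single construction in §5 gives both lower bounds.

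**3. Proof of the upper bound for minima.** In proving the upper bounds we may absorb the coefficients of a given combination into the functions. Thus $I$ is finite, and the given weight vector is $\mathbf 1=(1,\dots,1)$.

Besides Helly's theorem for finite collections, we use the following form of Fenchel's duality theorem [12; Theorem 16.4].

(F) *Let $g_i$ be finitely many proper convex functions on a flat, and let the relative interiors of their effective domains have a common point. If $\sum g_i\ge\delta\in R$, then there are affine functions $\ell_i\le g_i$ with $\sum\ell_i=\delta$.*

The next notion will keep count of the terms.

DEFINITION 2. A statement about $\lambda$ *costs at most $c$* if there are a set $S\subseteq I$ and vectors $p_i$ in an $r$-dimensional space, with $|S|+r\le c$, such that the statement holds for every $\lambda\ge0$ satisfying
$$\lambda_i>0\ \text{ for }i\in S,\qquad\sum\lambda_ip_i=\sum p_i .$$

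The cost of a conjunction is at most the sum of the costs. Moreover, *a statement costing at most $c$ holds for some $\lambda$ of length at most $c$.* Indeed, put $\lambda_i=1$ on $S$. By Carathéodory's theorem for cones, $\sum_{i\notin S}p_i$ is a non-negative combination of at most $r$ of its terms.

The first lemma is essentially known; compare Katchalski [8].

LEMMA 1. *Let finitely many convex sets $C_i\subseteq R^a$ have a non-empty intersection, whose affine hull $M$ has dimension $k$. Then at most $2(a-k)$ of the sets already have their intersection contained in $M$.*

*Proof.* We use induction on $a-k$. If $k=a$, no sets are needed. Let $k<a$, and assume that $0$ belongs to every $C_i$. It is enough to find at most $2s$ sets whose intersection lies in a subspace of codimension $s\ge1$, for we can then intersect all the $C_i$ with that subspace and continue.

If some $C_i$ has empty interior, it will serve alone. Otherwise the product of the interiors is a non-empty open convex set missing the diagonal of $(R^a)^I$. Separation gives vectors $p_i$, not all zero, with $\sum p_i=0$ and $\sum\langle p_i,x_i\rangle\ge0$ whenever $x_i\in C_i$. Since each set contains $0$, we have $\langle p_i,\cdot\rangle\ge0$ on $C_i$.

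Choose a minimal positively dependent subfamily of the non-zero $p_i$. It consists of $s+1$ vectors of rank $s$, for some $s\ge1$. All these vectors are orthogonal to the intersection of the corresponding $s+1\le2s$ sets. ∎

*Proof of the first assertion of Theorem 1.* Assume the hypothesis, and suppose $f=\sum f_i$ has no minimum. Since $n+1\le2n-1$, Helly's theorem shows that the effective domains of the $f_i$ have a non-empty intersection. Let $M$ be its affine hull and $k=\dim M$. Each $f_i$ is bounded below, so $\mu=\inf f$ is finite. By (F), applied on $M$, there are affine functions $\ell_i$ such that
$$e_i=f_i-\ell_i\ge0\ \text{ on }M,\qquad\sum\ell_i=\mu,\qquad\inf_M\sum e_i=0 .$$
The sets $Z_i=\{x\in M\mid e_i(x)=0\}$ have no common point. We estimate the cost of three statements.

(a) *The function $f_\lambda$ is $+\infty$ outside $M$.* This costs at most $2(n-k)$, by Lemma 1.

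(b) *The function $\sum\lambda_i\ell_i$ is constant on $M$.* Since $f$ has no minimum, the closed convex set $\{f\le\mu+1\}$ is unbounded, and so contains a ray. On this ray each $e_i$ is bounded, and hence each $\ell_i=f_i-e_i$ is bounded below. The slopes of the $\ell_i$ along the ray are thus non-negative. Their sum is zero, so they all vanish. The linear parts of the $\ell_i$ therefore lie in a space of dimension $k-1$, and (b) costs at most $k-1$.

(c) *The $Z_i$ with $\lambda_i>0$ have no common point.* We claim that this costs at most $k$. Otherwise every $k$ or fewer of the $Z_i$ would meet, and some compact convex set $B\subseteq M$ would contain a point of each such intersection. For $\epsilon>0$, the sets $\{x\in M\mid e_i(x)\le\epsilon\}$ have a common point, and every $k$ or fewer have a common point in $B$. By Helly's theorem in $M$, they all have a common point in $B$. Letting $\epsilon\downarrow0$ and using lower semi-continuity, we would get a point of all the $Z_i$.

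The three costs add up to at most $2n-1$, so some $\lambda$ of at most this length satisfies (a), (b) and (c). On $M$, the function $f_\lambda$ differs by a constant from $\sum\lambda_ie_i$. The latter has infimum $0$, because it lies between $0$ and $(\max\lambda_i)\sum e_i$. It never vanishes, by (c). Thus $f_\lambda$ has no minimum, contrary to the hypothesis. ∎

**4. Proof of the upper bound for saddle-points.** Let $K_i$, $i\in I$, be finitely many convex sets in $R^a\times R^b$. They need not be closed. The projection of $K_i$ on $R^a$ will be called its *domain*. For $\lambda\ge0$ put
$$G(\lambda)=\Big\{\sum\lambda_iv_i\ \Big|\ \text{there is one }x\text{ with }(x,v_i)\in K_i\text{ for all }i\text{ in the support of }\lambda\Big\}. \tag{4.1}$$
This is a convex set, and $G(0)=\{0\}$. We shall show that if $0$ belongs to $\operatorname{cl}G(\mathbf1)$ but not to $G(\mathbf1)$, then the same is true of a short $\lambda$.

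LEMMA 2. (a) *Suppose $G(\mathbf1)\ne\emptyset$ and $\langle q,\cdot\rangle\ge\delta$ on $G(\mathbf1)$. Let $M$ be the affine hull of the intersection of the domains, and let $k=\dim M$. There are affine functions $\ell_i$ on $M$ such that*
$$\langle q,v\rangle\ge\ell_i(x)\quad\text{whenever }(x,v)\in K_i,\ x\in M, \tag{4.2}$$
*and such that the following statement costs at most $2a-k+1$:*
$$\text{the domains with }\lambda_i>0\text{ intersect within }M,\quad\text{and}\quad\sum\lambda_i\ell_i=\delta. \tag{4.3}$$

(b) *If $0\notin\operatorname{cl}G(\mathbf1)$, the statement $0\notin G(\lambda)$ costs at most $2a+1$.*

Here "intersect within $M$" means that the intersection is contained in $M$.

*Proof.* (a) For $x\in M$ let $g_i(x)=\inf\{\langle q,v\rangle\mid(x,v)\in K_i\}$. These functions are convex. On the intersection of the domains they are finite and have sum at least $\delta$. That intersection has interior points relative to $M$, so the $g_i$ are proper and (F) supplies the $\ell_i$. The two parts of (4.3) cost at most $2(a-k)$ and $k+1$.

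(b) If $G(\mathbf1)$ is empty, some $a+1$ or fewer of the domains have no common point, by Helly's theorem. Otherwise we can apply (a) with $\delta>0$. Then (4.2) and (4.3) give $\langle q,\cdot\rangle\ge\delta$ on $G(\lambda)$. ∎

LEMMA 3. *Suppose $0\in\operatorname{cl}G(\mathbf1)$, and suppose there is a vector $q\ne0$ with $\langle q,v\rangle\ge0$ for all $(x,v)\in K_i$ and all $i$. Then the statement $0\in\operatorname{cl}G(\lambda)$ costs at most $(a+2)(b-1)$.*

*Proof.* We use induction on $a+b$. Restricting $x$ to the affine hull of the intersection of the domains leaves $G(\mathbf1)$ unchanged and can only shrink $G(\lambda)$. So we may assume that the domains have a common interior point $x^0$.

Each $K_i$ then has a relative interior point of the form $(x^0,v_i^0)$. If $(x,v_i)\in\operatorname{cl}K_i$ and $0<\epsilon<1$, then
$$(1-\epsilon)(x,v_i)+\epsilon(x^0,v_i^0)\in K_i .$$
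Hence replacing the $K_i$ by their closures changes none of the sets $\operatorname{cl}G(\lambda)$. We assume from now on that the $K_i$ are closed.

Suppose first that $0\in G(\mathbf1)$, say $\sum v_i=0$ with $(x,v_i)\in K_i$. All the $v_i$ then lie in $q^\perp$. The statement $\sum\lambda_iv_i=0$ costs at most $b-1$ and implies $0\in G(\lambda)$.

Otherwise $G(\mathbf1)$ is not closed. It is the image of the closed convex set
$$\{(x,(v_i)_{i\in I})\mid(x,v_i)\in K_i\text{ for all }i\}$$
under the linear map $\sum v_i$. By [12; Theorem 9.1], this set has a non-zero direction of recession $(u,(d_i))$ with $\sum d_i=0$. Each $(u,d_i)$ is a direction of recession of $K_i$. Thus $\langle q,d_i\rangle\ge0$, and so $d_i\in q^\perp$.

*Case $u\neq0$.* Let
$$K_i'=\{(x,v)\mid x\in u^\perp,\ (x+tu,v+td_i)\in K_i\text{ for all large }t\},$$
and define $G'$ from these convex sets by (4.1). If $\sum\lambda_id_i=0$, then $G'(\lambda)=G(\lambda)$. For one inclusion, take the same large $t$ for all $i$. For the other, write $x=x'+tu$ with $x'\in u^\perp$, and note that $(x,v_i)\in K_i$ implies $(x',v_i-td_i)\in K_i'$.

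The $K_i'$ satisfy the hypotheses of the lemma with $a-1$ in place of $a$. The equation $\sum\lambda_id_i=0$ costs at most $b-1$. The total is at most $(b-1)+(a+1)(b-1)$, as required.

*Case $u=0$.* The $d_i$ span a subspace $N\subseteq q^\perp$ of dimension $w\ge1$. Require $\lambda$ to be positive on $w$ indices for which the $d_i$ form a basis of $N$, and require $\sum\lambda_id_i=0$. This costs at most $2w$. The $d_i$ with $\lambda_i>0$ then generate $N$ as a convex cone, so $G(\lambda)+N=G(\lambda)$.

Project the second component of every $K_i$ orthogonally on $N^\perp$. For the $\lambda$ just described, including $\mathbf1$, this replaces $G(\lambda)$ by $G(\lambda)\cap N^\perp$ and does not affect whether $0$ lies in its closure. Since $q\in N^\perp$, the induction hypothesis applies. The total cost is at most $2w+(a+2)(b-w-1)\le(a+2)(b-1)$. ∎

LEMMA 4. *If $0\in\operatorname{cl}G(\mathbf1)\setminus G(\mathbf1)$, then the statement $0\in\operatorname{cl}G(\lambda)\setminus G(\lambda)$ costs at most*
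$$c(a,b)=(a+2)(b-1)+3a+2 .$$

*Proof.* We use induction on $b$; the hypothesis cannot hold when $b=0$. There is a unit vector $q$ with $\langle q,\cdot\rangle\ge0$ on $G(\mathbf1)$. Take $M$, $k$ and $\ell_i$ from Lemma 2(a), with $\delta=0$, and put
$$\tilde K_i=\{(x,\,v-\ell_i(x)q)\mid(x,v)\in K_i,\ x\in M\},\qquad K_i'=\tilde K_i\cap(M\times q^\perp).$$
Let $\tilde G$ and $G'$ be the corresponding sets (4.1). By (4.2), $\langle q,v\rangle\ge0$ on every $\tilde K_i$. Hence for every $\lambda$ satisfying (4.3), including $\mathbf1$,
$$G(\lambda)=\tilde G(\lambda),\qquad G'(\lambda)=G(\lambda)\cap q^\perp. \tag{4.4}$$
In particular $0\notin G'(\mathbf1)$.

If $0\in\operatorname{cl}G'(\mathbf1)$, the induction hypothesis applies to the $K_i'$. By (4.4), it is enough to require (4.3) and $0\in\operatorname{cl}G'(\lambda)\setminus G'(\lambda)$. This costs at most
$$(2a-k+1)+c(k,b-1)=(k+2)(b-1)+2a+k+1 .$$

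If $0\notin\operatorname{cl}G'(\mathbf1)$, we require (4.3), $0\notin G'(\lambda)$ and $0\in\operatorname{cl}\tilde G(\lambda)$. Again this is enough, by (4.4). Lemma 2(b) for the $K_i'$ and Lemma 3 for the $\tilde K_i$ bound the cost by
$$(2a-k+1)+(2k+1)+(k+2)(b-1)=(k+2)(b-1)+2a+k+2 .$$
Since $k\le a$, both bounds are at most $c(a,b)$. ∎

Lemmas 2(b) and 4 together give the following.

COROLLARY. *If $b\ge1$ and $0\notin G(\mathbf1)$, then $0\notin G(\lambda)$ for some $\lambda$ of length at most $c(a,b)$.*

*Proof of the upper bound in Theorem 2.* The right side of (2.1) is $c(n,m+1)$. Since $n\ge m$, it is at least as large as $c(m,n+1)$, $c(n,m)$ and $c(m,n)$. Assume that all combinations of the $L_i$ of length at most $c(n,m+1)$ have saddle-points. Put
$$L=\sum L_i,\qquad\alpha=\inf_C\sup_DL,\qquad\beta=\sup_D\inf_CL,$$
so that $\beta\le\alpha$.

Identify $R^{m+1}$ with the space of affine functions $v$ on $R^m$, and let
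$$K_i=\{(x,v)\mid x\in C,\ v\ge L_i(x,\cdot)\text{ on }D\}.$$
These sets are convex. For $\lambda\ne0$ we have
$$G(\lambda)=\{v\mid v\ge L_\lambda(x,\cdot)\text{ on }D\text{ for some }x\in C\}. \tag{4.5}$$
The inclusion of the left side in the right is clear. For the other, apply (F) to the functions $-\lambda_iL_i(x,\cdot)$ with $\lambda_i>0$, after adding $v$ to one of them. They all have effective domain $D$.

First we show that $\alpha$ and $\beta$ are finite. Replace each $v$ in $K_i$ by its linear part, which gives convex sets in $R^n\times R^m$. By (4.5), the corresponding set (4.1) contains $0$ exactly when some $L_\lambda(x,\cdot)$ is bounded above. If $\alpha=+\infty$, the corollary gives a combination of length at most $c(n,m)$ for which there is no such $x$. It has no saddle-point, a contradiction. Thus $\alpha<+\infty$, and symmetrically $\beta>-\infty$.

Subtracting a constant from one $L_i$ affects no saddle-points, so we may assume $\beta=0$. We claim that $0\in\operatorname{cl}G(\mathbf1)$. If not, there is a linear functional
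$$v\mapsto\tau v(0)+\langle z,\nabla v\rangle$$
with a positive lower bound on $G(\mathbf1)$. This set is non-empty and is stable under the addition of positive constants, so $\tau\ge0$.

Since $\beta>-\infty$, there is a $y_1\in D$ for which $L(\cdot,y_1)$ is bounded below. Then $v(y_1)$ is bounded below on $G(\mathbf1)$. By adding a small positive multiple of $v(y_1)$ to our functional, we can arrange that $\tau>0$. Dividing by $\tau$, we obtain $y_0\in R^m$ and $\delta>0$ with $v(y_0)\ge\delta$ for all $v\in G(\mathbf1)$.

For each $x\in C$, the function $L(x,\cdot)$, extended by $-\infty$ outside $D$, is concave and upper semi-continuous. It is therefore the infimum of its affine majorants [12; Theorem 12.1], all of which lie in $G(\mathbf1)$. Hence $y_0\in D$ and $L(x,y_0)\ge\delta$ for all $x\in C$. This contradicts $\beta=0$ and proves the claim.

Suppose now that $0\notin G(\mathbf1)$. Lemma 4 gives a $\lambda$ of length at most $c(n,m+1)$, necessarily non-zero, with $0\in\operatorname{cl}G(\lambda)\setminus G(\lambda)$. By (4.5),
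$$\inf_CL_\lambda(\cdot,y)\le0\ \text{ for every }y\in D,\qquad\sup_DL_\lambda(x,\cdot)>0\ \text{ for every }x\in C .$$
Such a function has no saddle-point, a contradiction.

Thus $0\in G(\mathbf1)$, and some $\bar x$ satisfies $\sup_DL(\bar x,\cdot)\le\beta$. The symmetric argument, with $c(m,n+1)$, gives a $\bar y$ with $\inf_CL(\cdot,\bar y)\ge\alpha$. Since $\beta\le\alpha$, the pair $(\bar x,\bar y)$ is a saddle-point of $L$. ∎

**5. The lower bounds.** Fix $n\ge1$ and $m\ge0$, and let $r=nm+n+m-1$. We construct $n+r$ finite convex-concave functions on $R^n\times R^m$ such that every combination of length less than $n+r$ has a saddle-point, while some combination of full length has none. When $m=0$ a saddle-point is a minimum point, and $n+r=2n-1$. The construction thus completes the proofs of both theorems.

Write $x=(\xi,t)$ with $\xi\in R^{n-1}$. Write $v\succ0$ if $v\ne0$ and the first non-zero coordinate of $v$ is positive. Let $\psi(\xi)$ be the square of the distance from $\xi$ to the closed Euclidean unit ball. Define $Z$ to be the set of $(\xi,v)\in R^{n-1}\times R^m$, $v=(\nu_1,\dots,\nu_m)$, such that $\|v\|\le1$ and
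$$\sum_{k=1}^ms^k\nu_k+s^{m+1}\ge s^m\psi(\xi)\quad\text{for }0<s\le1. \tag{5.1}$$

LEMMA 5. *The set $Z$ is compact and convex, and has the following properties.*

(a) *$(\xi,0)\in Z$ if and only if $\|\xi\|\le1$.*

(b) *If $(\xi,v)\in Z$, then $v=0$ or $v\succ0$.*

(c) *If $\|\xi\|\le1$, $\eta\in R^{n-1}$ and $w\succ0$, then $(\xi+\epsilon\eta,\epsilon w)\in Z$ for all small $\epsilon>0$.*

*Proof.* Each inequality (5.1) defines a closed convex set, and the one with $s=1$ bounds $\xi$. Properties (a) and (b) follow by letting $s\downarrow0$.

For (c), note that $\psi(\xi+\epsilon\eta)\le\epsilon^2\|\eta\|^2$. There are $\gamma>0$ and $s_0\in(0,1)$ such that $\sum s^kw_k\ge\gamma s^m$ for $0<s\le s_0$. On that interval (5.1) holds once $\epsilon\|\eta\|^2\le\gamma$. For $s_0\le s\le1$, the term $s^{m+1}$ is at least $s_0^{m+1}$, while the other terms tend to zero uniformly with $\epsilon$. ∎

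Let $g(\xi,v)$ be the square of the Euclidean distance to $Z$. It is convex and differentiable, it grows quadratically, and its gradient vanishes on $Z$.

Choose $u_1,\dots,u_n\in R^{n-1}$ with sum zero, any $n-1$ of which are linearly independent. For $i\le n$ put
$$\varphi_i(\xi,v,t)=\max_{0\le s\le1}\Big\{s^{m+2}-\sum_{k=1}^ms^k\nu_k-s^{m+1}\langle u_i,\xi\rangle-ts^{m+3}\Big\}.$$
This function is finite, convex and non-negative. For fixed $(\xi,v)$ it is non-increasing in $t$ and tends to $0$ as $t\to\infty$. Furthermore,
$$\varphi_i(\xi,v,t)=0\text{ for some }t\iff(v,\langle u_i,\xi\rangle)\succ0. \tag{5.2}$$
Indeed, if the right side holds, the expression in braces is negative on an interval $0<s\le s_0$ for all $t\ge0$. It is negative on $[s_0,1]$ when $t$ is large. If the right side fails, then for each $t$ the expression is positive for small $s>0$.

Set $\Phi_i=\max\{g,\varphi_i\}$ for $i\le n$, and $\Phi_i=g$ for $n<i\le n+r$.

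The functions
$$B(x,y)=\langle p,\xi\rangle+\langle A\xi+t\omega+q,\ y\rangle, \tag{5.3}$$
where $A$ is an $m\times(n-1)$ matrix, $p\in R^{n-1}$ and $\omega,q\in R^m$, form a vector space of dimension $r$. Let $B_{n+1},\dots,B_{n+r}$ be a basis of it, and put
$$B_1=\dots=B_n=-(B_{n+1}+\dots+B_{n+r}).$$
Our collection consists of the functions
$$L_i(x,y)=B_i(x,y)+\min_v\{\Phi_i(\xi,v,t)+\langle v,y\rangle\},\qquad i=1,\dots,n+r .$$
They are finite because $\Phi_i\ge g$, and they are convex in $x$ and concave in $y$.

Fix $\lambda\ge0$ with $\sum\lambda_i=1$, and let $p,A,\omega,q$ be the coefficients of $B_\lambda$ in (5.3). Consider the following problem in the variables $\xi$, $t$ and $v_i$, with $i$ in the support of $\lambda$:
$$(\mathfrak P)\qquad\text{minimize }\ \langle p,\xi\rangle+\sum\lambda_i\Phi_i(\xi,v_i,t)\quad\text{subject to }\ \sum\lambda_iv_i+A\xi+t\omega+q=0 .$$
Its infimum $\mu$ is finite, by the growth of $g$. A problem with a finite convex objective, affine constraints and finite infimum has a Lagrange multiplier [12; Corollary 28.2.2].

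Applied with $x$ fixed, this shows that $\sup_yL_\lambda(x,y)$ is the minimum of $(\mathfrak P)$ over the $v_i$, which is attained. Applied to the whole problem, it gives a $\bar y$ with $\inf_xL_\lambda(x,\bar y)=\mu$. Therefore the "inf sup" and "sup inf" of $L_\lambda$ both equal $\mu$, and *$L_\lambda$ has a saddle-point if and only if $(\mathfrak P)$ has a solution.*

LEMMA 6. *Problem $(\mathfrak P)$ has no solution if and only if $B_\lambda=0$ and $\lambda_1,\dots,\lambda_n$ are all positive.*

*Proof.* If $\omega\ne0$, a bound on the objective bounds $\xi$ and the $v_i$, and the constraint then bounds $t$. Hence a solution exists.

Let $\omega=0$. By the convexity of $g$, the infimum $\mu$ is at least the minimum in the problem
$$(\mathfrak P')\qquad\text{minimize }\ \langle p,\xi\rangle+g(\xi,v)\quad\text{subject to }\ v+A\xi+q=0 .$$
Let $(\xi,v)$ solve $(\mathfrak P')$. Taking all $v_i=v$ and letting $t\to\infty$, we see that the two infima agree. Moreover this choice solves $(\mathfrak P)$ for large $t$ if $g(\xi,v)>0$, or, by (5.2), if $v\succ0$.

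By Lemma 5(b), the only remaining case is $(\xi,v)\in Z$ with $v=0$. Since the gradient of $g$ vanishes there, optimality forces $p=0$. Thus $\mu=0$, and every point of $Z$ satisfying the constraint solves $(\mathfrak P')$.

If $A\ne0$, choose $\eta$ with $w=-A\eta\succ0$. Lemma 5(c) gives another solution $(\xi+\epsilon\eta,\epsilon w)$ of $(\mathfrak P')$, and from it we obtain a solution of $(\mathfrak P)$.

If $A=0$, then $q=0$ as well, so $B_\lambda=0$. A solution of $(\mathfrak P)$ is now a feasible point at which every $\Phi_i$ with $\lambda_i>0$ vanishes. At such a point each $v_i$ is $0$ or $\succ0$, and $\sum\lambda_iv_i=0$, so every $v_i$ is $0$. By Lemma 5(a) and (5.2), a solution exists exactly when some $\xi$ in the unit ball satisfies
$$\langle u_i,\xi\rangle>0\quad\text{for all }i\le n\text{ with }\lambda_i>0 .$$
By the choice of the $u_i$, this is possible exactly when one of $\lambda_1,\dots,\lambda_n$ is zero.

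Finally, if $B_\lambda=0$, then every solution of $(\mathfrak P')$ lies in $Z$ and has $v=0$, so this last case does apply. ∎

The equation $B_\lambda=0$ means that
$$\lambda_{n+1}=\dots=\lambda_{n+r}=\lambda_1+\dots+\lambda_n .$$
By Lemma 6, there are combinations with no saddle-point, and each of them uses all $n+r=nm+2n+m-1$ functions. Theorems 1 and 2 are proved.

**6. Asymptotic regularity.** For a finite convex-concave function $L$ on $R^n\times R^m$, the regularity condition of [11; §5] has two parts. Whenever all the functions $L(\cdot,y)$ are non-increasing in some direction, they must all be constant in that direction. Whenever all the functions $L(x,\cdot)$ are non-decreasing in some direction, they must all be constant in that direction. By [11; Theorem 3], such an $L$ has a saddle-point. This sufficient condition can be tested on far shorter combinations than its conclusion.

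THEOREM 3. *Let $\{L_i\}$ be a collection of finite convex-concave functions on $R^n\times R^m$, $n\ge m\ge1$. If every combination of length at most $n+1$ is asymptotically regular, then every combination is asymptotically regular and has a saddle-point. Neither conclusion holds with $n$ in place of $n+1$.*

*Proof.* Suppose a finite sum $L=\sum L_i$ violates the first part of the condition in a direction $u$. Then $L$ is non-increasing in that direction, and
$$L(x_0+u,y_0)<L(x_0,y_0)\quad\text{for some }x_0,y_0. \tag{6.1}$$
Let $\sigma_i(y)=\lim_{t\to\infty}L_i(tu,y)/t$, the value at $u$ of the recession function of $L_i(\cdot,y)$. Since $\sigma_i>-\infty$ and $\sum\sigma_i\le0$, the $\sigma_i$ are finite. They are concave, as limits of concave functions. By (F) there are affine $\ell_i\ge\sigma_i$ with $\sum\ell_i=0$.

The vectors $\lambda\ge0$ for which $\sum\lambda_i\ell_i$ is constant form a cone defined by $m$ linear equations. Its extreme rays consist of vectors of length at most $m+1$. Write $\mathbf1$ as a sum of such vectors. The corresponding constants add up to zero.

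If one of the constants is negative, its combination is strictly decreasing in the direction $u$. Otherwise the constants all vanish. The corresponding combinations are then all non-increasing in that direction, and one of them satisfies (6.1). In either case a combination of length at most $m+1$ is not regular. A violation of the second part gives, in the same way, one of length at most $n+1$.

For the last assertion, take $u_0,\dots,u_n\in R^n$ with sum zero, any $n$ of which are independent, and let
$$L_i(x,y)=\|x\|^2+y_1\langle u_i,x\rangle-e^{-y_1}-y_2^2-\dots-y_m^2 .$$
A non-zero combination of length at most $n$ has $\sum\lambda_iu_i\ne0$. It admits no non-zero direction of either kind, and so is regular. The sum of all the $L_i$ is strictly increasing in $y_1$, and has no saddle-point. ∎

**7. Monotone operators.** A *zero* of a combination $\sum\lambda_iT_i$ of set-valued operators on $R^n$ is a point $x$ such that $\sum\lambda_iw_i=0$ for some $w_i\in T_i(x)$, with $i$ running over the support of $\lambda$. In the next theorem the combinations themselves need not be maximal monotone.

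THEOREM 4. *Let $\{T_i\}$ be a collection of maximal monotone operators on $R^n$. If every combination of length at most $n^2+5n+2$ has a zero, then every combination has a zero. For $n\ge2$, this number cannot be replaced by one less than $\lfloor n^2/4\rfloor+n$.*

*Proof.* We use a convex representation in the manner of Fitzpatrick [7]. Let $K_i\subseteq R^n\times R^{n+1}$ be the convex hull of the points $(x,w,\langle x,w\rangle)$ with $w\in T_i(x)$. If $w'\in T_i(x')$, the inequality
$$s\ge\langle x,w'\rangle+\langle x',w\rangle-\langle x',w'\rangle$$
holds at the generating points by monotonicity. It is affine in $(x,w,s)$, so it holds throughout $K_i$. Equivalently,
$$\langle x-x',w-w'\rangle\ge\langle x,w\rangle-s .$$
If $s\le\langle x,w\rangle$, maximality gives $w\in T_i(x)$, and the choice $(x',w')=(x,w)$ gives $s=\langle x,w\rangle$. Thus $s\ge\langle x,w\rangle$ on $K_i$, with equality only when $w\in T_i(x)$.

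Suppose $(x,w_i,s_i)\in K_i$ and $\sum\lambda_i(w_i,s_i)=0$. Then $\sum\lambda_i(s_i-\langle x,w_i\rangle)=0$, so $w_i\in T_i(x)$ on the support of $\lambda$, and $x$ is a zero. Conversely, a zero gives such points with $s_i=\langle x,w_i\rangle$. Hence $\sum\lambda_iT_i$ has a zero exactly when $0\in G(\lambda)$. The first assertion follows from the corollary to Lemma 4, since $c(n,n+1)=n^2+5n+2$.

For the second, take the functions $L_i$ of §5 on $R^{\lceil n/2\rceil}\times R^{\lfloor n/2\rfloor}$. There are $\lfloor n^2/4\rfloor+n+\lceil n/2\rceil-1$ of them. The operators $T_i=\partial_xL_i\times\partial_y(-L_i)$ are maximal monotone [12; Corollary 37.5.2]. By the sum rule for subdifferentials of finite convex functions [12; Theorem 23.8], the zeros of $\sum\lambda_iT_i$ are the saddle-points of $L_\lambda$. ∎

REFERENCES

1. R. A. Abrams, *Projections of convex programs with unattained infima*, SIAM Journal on Control, vol. 13(1975), pp. 706–718.
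2. N. Amenta, J. A. De Loera and P. Soberón, *Helly's theorem: new variations and applications*, arXiv:1508.07606.
3. A. Basu, M. Conforti, G. Cornuéjols, R. Weismantel and S. Weltge, *Optimality certificates for convex minimization and Helly numbers*, arXiv:1610.08648.
4. H. F. Bohnenblust, S. Karlin and L. S. Shapley, *Games with continuous, convex pay-off*, Annals of Mathematics Studies, vol. 24(1950), pp. 181–192.
5. J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, Journal of Mathematical Analysis and Applications, vol. 83(1981), pp. 495–530.
6. M. Ehrgott and S. Nickel, *On the number of criteria needed to decide Pareto optimality*, Mathematical Methods of Operations Research, vol. 55(2002), pp. 329–345.
7. S. Fitzpatrick, *Representing monotone operators by convex functions*, Proceedings of the Centre for Mathematical Analysis, Australian National University, vol. 20(1988), pp. 59–65.
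8. M. Katchalski, *The dimension of intersections of convex sets*, Israel Journal of Mathematics, vol. 10(1971), pp. 465–470.
9. V. L. Levin, *Application of E. Helly's theorem to convex programming, problems of best approximation and related questions*, Mathematics of the USSR-Sbornik, vol. 8(1969), pp. 235–247.
10. M. Liu and G. Pataki, *Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming*, Mathematical Programming, vol. 167(2018), pp. 435–480.
11. R. T. Rockafellar, *Helly's theorem and minima of convex functions*, Duke Mathematical Journal, vol. 32(1965), pp. 381–397.
12. R. T. Rockafellar, *Convex Analysis*, Princeton, 1970.
13. J. Ward, *Structure of efficient sets for convex objectives*, Mathematics of Operations Research, vol. 14(1989), pp. 249–257.
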